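# The Limits of Discretization in Spectral Clustering Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Ouyang and Liu bound the excess risk of the discrete solution of spectral clustering by $O(\epsilon+K/\sqrt n)$, where $\epsilon$ is the distance between the discrete and the continuous solution. We determine how far the term $\epsilon$ can be improved, for RatioCut and NCut with bounded weights and $K\ge3$ clusters. Firstly, if the discretization sees only the eigenfunctions, the optimal excess risk is of order $\epsilon^2$. Secondly, if it also sees the eigenvalues, the optimal order is $\min\{\epsilon^2,\epsilon^3/\gamma\}$, where $\gamma$ is the eigengap. Thirdly, one further pass over the weights gives $O(\epsilon^4/\gamma^2)$, and no polynomial-time algorithm attains a larger exponent unless P = NP. Based on this analysis, we cluster out-of-sample data with excess risk $O(\epsilon^4/\gamma^2+\epsilon^2/(\gamma\sqrt n))$, up to a term exponentially small in $n$. We show that no learner can improve the second term.

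## 1 Introduction

Spectral clustering replaces a hard graph partitioning problem by two easier ones [von Luxburg, 2007]. It computes the first $K$ eigenvectors of a Laplacian, called the continuous solution, and then turns them into a partition, called the discrete solution. The second step is usually done by $k$-means or by the rotation method POD of Yu and Shi [2003].

Li, Ouyang and Liu [2022] analyze this procedure for data drawn from a population, with weights at most $C$. Their Theorems 2 and 4 bound the excess risk of the discrete solution by $4C\epsilon+O(K/\sqrt n)$, where $\epsilon$ is its distance from the continuous solution. Their algorithm GPOD accordingly extends the eigenvectors to new points and uses POD to make $\epsilon$ small. However, $\epsilon$ need not tend to zero with $n$, and they leave the true rate for the discrete solution open. An upper bound also does not tell us whether minimizing $\epsilon$ is the best strategy. Further related work is discussed in Appendix A.

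We answer these questions with lower bounds and matching algorithms. When there is an eigengap $\gamma$, only a set of mass $O(\epsilon^2/\gamma)$ has labels in doubt. The excess risk depends on how accurately the discretization can compare the labels of those points, and this depends on the information it receives. Our contributions are as follows.

- Every discretization of the eigenfunctions has worst-case excess risk $\Omega(\epsilon^2)$, even with infinite data and a constant eigengap. Minimizing $\epsilon$ attains this order.
- With the $K$ eigenvalues as additional input, the optimal order becomes $\min\{\epsilon^2,\epsilon^3/\gamma\}$.
- With access to the weights, one reassignment step gives $O(\epsilon^4/\gamma^2)$. Any exponent larger than four is NP-hard to achieve.
- Applying this step to unseen points gives a statistical error of order $\epsilon^2/(\gamma\sqrt n)$, which is optimal among all learners.

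## 2 Preliminaries

Let $\rho$ be a probability measure on $\mathcal X\subseteq\mathbb R^d$, and let $W$ be a symmetric measurable weight function with $0<c\le W\le C$. Write
$$W(f,g)=\iint W(x,y)f(x)g(y)\,d\rho(x)\,d\rho(y),\qquad m(x)=\int W(x,y)\,d\rho(y).$$
Put $b=1$ for RatioCut and $b=m$ for NCut, and let $d\pi=b\,d\rho$. Norms and inner products are those of $L^2(\pi)$ unless indicated. The Laplacian
$$\mathbb Lf=\frac1b\Big(mf-\int W(\cdot,y)f(y)\,d\rho(y)\Big)$$
is self-adjoint. With $M=\max\{2,C\}$, we have $0\le\mathbb L\le M$ and $m/b\le M$.

A partition $S=(S_1,\dots,S_K)$ has cells of positive mass, and $S(x)$ denotes the label of $x$. With $h_k=1_{S_k}/\sqrt{\pi(S_k)}$, its error and excess risk are
$$F(S)=\sum_k\langle h_k,\mathbb Lh_k\rangle=\sum_k\phi_k,\qquad \phi_k=\frac{W(1_{S_k},1-1_{S_k})}{\pi(S_k)},\qquad \Delta(S)=F(S)-\inf F .$$
An output with a cell of mass zero is charged $\Delta=1$.

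Let $U=(u_1,\dots,u_K)$ be the first $K$ orthonormal eigenfunctions of $\mathbb L$, with eigenvalues $\lambda_1\le\dots\le\lambda_K$. Let $\Pi$ project onto their span, and let $P_S$ project onto the span of the $h_k$. Define the residuals $r_k=h_k-\Pi h_k$ and
$$\epsilon(S)^2=\sum_k\|r_k\|^2=\sum_j\|u_j-P_Su_j\|^2=\tfrac12\|P_S-\Pi\|_{HS}^2. \tag{1}$$
All three expressions equal $K-\operatorname{tr}(P_S\Pi)$. The second is the $\pi$-weighted $k$-means cost of $S$ in the embedding $U$ [Bach and Jordan, 2006]. For fixed $K$, $\epsilon(S)$ is equivalent to the quantity of Li et al. after the best rotation $R$, since
$$\epsilon(S)\le\min_{R^TR=I}\sum_k\|h_k-(UR)_k\|\le\sqrt{2K}\,\epsilon(S).$$

**Definition 1.** For $\epsilon,\gamma>0$, the class $\mathcal P(\epsilon,\gamma)$ consists of the pairs $(W,\rho)$ such that:

1. $\mathbb L\ge\lambda_K+\gamma$ on the orthogonal complement of $U$, and $m/b\ge\lambda_K+\gamma$;
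2. some partition $S^\circ$, called a *witness*, has $\epsilon(S^\circ)\le\epsilon$.

For nonatomic $\rho$, the condition on $m/b$ follows from the eigengap, because the essential range of $m/b$ is the essential spectrum of $\mathbb L$ (compare von Luxburg et al. [2008]).

Constants implied by $\lesssim$ and $O(\cdot)$ in upper bounds depend only on $c,C$, unless stated otherwise. In lower bounds and two-sided estimates, $K\ge3$, $c=1/2$, $C=3/2$, and constants may depend on $K$. The symbol $c_0$ denotes a sufficiently small positive constant with the same dependence. All our examples have $m\equiv1$, so they apply to RatioCut and NCut simultaneously.

## 3 Excess Risk Bounds

In this section the population is known exactly, so every loss is due to discretization.

### 3.1 Discretization from the Eigenfunctions

An *eigenfunction rule* is any map from $(\rho,m,U)$ to a partition. It may be randomized, may know $\epsilon$ and $\gamma$, and has no computational restriction. Both $k$-means and POD are eigenfunction rules.

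**Theorem 1.** *For $\epsilon,\gamma\le c_0$,*
$$\inf_{\text{eigenfunction rules}}\ \sup_{\mathcal P(\epsilon,\gamma)}\mathbb E\,\Delta\ \asymp\ \epsilon^2 .$$

**Remark 1.** The upper bound is elementary and holds for every witness. The lower bound shows that no use of the eigenfunctions is better, in order, than minimizing $\epsilon$. It uses two positive semidefinite kernels with the same eigenfunctions and different optimal partitions. The proof is in Appendix C, where we also treat the empirical algorithm.

**Corollary 1.** *For $\epsilon\le c_0$ there is an instance in $\mathcal P(\epsilon,c_0)$ with the following property. GPOD for relaxed NCut, with its rotation problem solved exactly, has excess risk $\gtrsim\epsilon^2$ with probability tending to one as the training sample and the batch of new points grow.*

### 3.2 Discretization from the Eigenpairs

An *eigenpair rule* additionally receives $\lambda_1,\dots,\lambda_K$.

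**Theorem 2.** *For $\epsilon,\gamma\le c_0$,*
$$\inf_{\text{eigenpair rules}}\ \sup_{\mathcal P(\epsilon,\gamma)}\mathbb E\,\Delta\ \asymp\ \min\Big\{\epsilon^2,\frac{\epsilon^3}{\gamma}\Big\}.$$

**Remark 2.** The cubic rate is attained by minimizing
$$\widetilde F(S)=\sum_k\Big(\langle\Pi h_k,\mathbb L\Pi h_k\rangle+\int m\,r_k^2\,d\rho\Big). \tag{2}$$
For NCut, this is weighted $k$-means on the coordinates $\sqrt{1-\lambda_j}\,u_j$. The scaling is known from low-rank kernel approximation [Tang et al., 2015]. Theorems 1 and 2 show that it gains exactly one power of $\epsilon$, and that no use of the eigenvalues gains more.

**Remark 3.** The lower bound remains valid if the rule receives all eigenpairs of $\mathbb L$ with eigenvalue below $1$. For fixed $\gamma$, the lower bound $\epsilon^3$ for eigenpair rules also holds with positive semidefinite kernels. Appendix D proves both statements.

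### 3.3 Discretization in Polynomial Time

We now allow access to $W$. The first variation of $F$ at a partition $S$ is given by the scores
$$g_k^S(x)=\frac{m(x)-2\int_{S_k}W(x,y)\,d\rho(y)-\phi_k\,b(x)}{\pi(S_k)}. \tag{3}$$
Given a witness $S^\circ$, define $S^+(x)=\arg\min_k g^{S^\circ}_k(x)$, with ties going to the smallest index. For NCut, this is one step of weighted kernel $k$-means [Dhillon et al., 2007].

**Theorem 3.** *(a) If $(W,\rho)\in\mathcal P(\epsilon,\gamma)$ and $\epsilon\le c_0\gamma$, then every witness gives*
$$\Delta(S^+)\lesssim\epsilon^4/\gamma^2 .$$
*(b) Fix $K\ge3$, $\gamma\le c_0$ and any $C_1,\kappa>0$. Consider instances in $\mathcal P(\epsilon,\gamma)$ with finite $\mathcal X$, uniform $\rho$, rational weights and $\epsilon\le c_0\gamma$. Unless P = NP, no polynomial-time algorithm, given $W$ and $\epsilon^2$, always returns a partition with $\Delta\le C_1\epsilon^{4+\kappa}$.*

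**Remark 4.** By (1), a constant-factor approximation to $k$-means [Kanungo et al., 2004] finds a partition with $\epsilon(S)\lesssim\epsilon$. Hence the rate in (a) is achievable in polynomial time on finite graphs, and four is the best possible exponent. The constant in (a) depends neither on $K$ nor on the cluster sizes. The proof is in Appendix E.

## 4 Algorithms

Theorem 3 suggests reversing the two stages of GPOD: discretize on the sample first, and then extend the partition. Let $\rho_n$ be the empirical measure of an i.i.d. sample $x_1,\dots,x_n$.

**Algorithm 1.**

1. Compute the first $K$ eigenvectors of the Laplacian $\mathbb L_n$ of $(W,\rho_n)$.
2. Find a partition $\widehat S$ of the sample that minimizes the empirical version of (1) up to a constant factor.
3. Give any $x\in\mathcal X$ the label $S^{\rm out}(x)=\arg\min_k\hat g_k(x)$, where $\hat g_k$ is (3) computed from $\rho_n$ and $\widehat S$.

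A new point costs $n$ evaluations of $W$, as in GPOD, and needs no further eigendecomposition or rotation.

**Theorem 4.** *Let $(W,\rho)\in\mathcal P(\epsilon,\gamma)$ have a witness with $\min_k\rho(S_k^\circ)\ge\beta$, and let $\epsilon\le c_0\gamma$. Then*
$$\mathbb E\,\Delta(S^{\rm out})\ \lesssim\ \frac{\epsilon^4}{\gamma^2}+\frac{\epsilon^2}{\gamma\sqrt n}+n^2e^{-c_0n\gamma^8},$$
*where the constants depend on $c$, $C$, $\beta$ and the approximation factor.*

**Theorem 5.** *Let $\gamma\le c_0$, $\epsilon\le c_0\gamma$ and $n\ge\gamma^{-4}$. There are a weight function $W$ and distributions $\rho^\pm$ such that $(W,\rho^\pm)\in\mathcal P(\epsilon,\gamma)$, with $\beta=1/(2K)$, and every learner given $W$ and $n$ samples satisfies*
$$\max_\pm\ \mathbb E_{\rho^\pm}\Delta\ \gtrsim\ \frac{\epsilon^2}{\gamma\sqrt n}.$$

**Remark 5.** Algorithm 1 is therefore minimax optimal when $C_2\gamma^{-8}\log(n/\epsilon)\le n\le\gamma^2/\epsilon^4$, for a large constant $C_2$. Beyond this range the quartic term dominates, and Theorem 3(b) limits what can be done about it efficiently. The proofs are in Appendices F and G.

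**Remark 6.** The examples for Theorems 1, 2 and 5 are step kernels on at most $K+3$ cells. Place the cells on disjoint closed intervals and interpolate by a partition of unity. The kernels become smooth, with derivative bounds depending only on $K$. Thus these lower bounds hold under Assumption 1 of Li et al. [2022].

## 5 Conclusions

The linear discretization term of Li et al. can be replaced by a square, a cube or a fourth power, according to whether the discretization uses the eigenfunctions, the eigenpairs or the weights. The first two exponents are optimal unconditionally, and the third is optimal in polynomial time unless P = NP. The statistical error is also damped, by the optimal factor $\epsilon^2/\gamma$.

Some limitations remain. The lower bounds assume $K\ge3$. Theorem 3(b) settles the exponent of $\epsilon$ but not the dependence on $\gamma$. The weights in Theorems 3(b) and 5 are positive but indefinite, as Li et al. allow. We have not optimized the threshold $\gamma^{-8}$ in Theorem 4.

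## A Related Work

Besides Li et al. [2022], the closest work is Zhang and Li [2023]. They give a four-vertex graph whose nearest discrete solution is not optimal, and they propose a gradient correction. They do not derive rates in $\epsilon$ or lower bounds over a class of rules. Guattery and Miller [1998] and the recent preprint arXiv:2612.36995 give bad graphs for particular thresholding procedures. Our lower bounds cover every rule with the stated input, on well-clustered instances. Rounding without seeing the objective is studied in general by Feige et al. [2016].

On the positive side, Peng et al. [2015] and Macgregor and Sun [2022] control the misclassified volume under gap assumptions. Bounding the change of a cut by this volume gives only the quadratic order. Boedihardjo et al. [2020] give conditions for exact optimality, and Terada and Yamamoto [2019] bound the excess risk of the exact empirical NCut minimizer. Spectral initialization followed by reassignment is a known scheme for separated Euclidean data [Kumar and Kannan, 2010; Awasthi and Sheffet, 2012] and for block models [Gao et al., 2017]. To our knowledge, the cubic and quartic rates and the lower bounds are new.

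Lemmas 1 and 2 below are versions of the stability arguments of Meilă et al. [2005] and Meilă [2006], and we include their short proofs. We also use the Davis–Kahan residual argument and Le Cam's two-point method.

## B Auxiliary Results

### B.1 The error near a witness

Fix an instance in $\mathcal P(\epsilon,\gamma)$ and a witness $S^\circ$. Write $\Lambda=\sum_{j\le K}\lambda_j$, $g_k=g_k^{S^\circ}$ and
$$q=\frac{\epsilon^2}{\gamma},\qquad \delta_k=\frac{\pi(S_k\triangle S_k^\circ)}{\pi(S_k^\circ)},\qquad \delta(S)=\sum_k\delta_k .$$

**Lemma 1.** *Every partition satisfies $\gamma\,\epsilon(S)^2\le F(S)-\Lambda\le M\epsilon(S)^2$. The same holds for $\widetilde F$.*

*Proof.* Since $\Pi$ commutes with $\mathbb L$,
$$F(S)-\Lambda=\sum_k\langle r_k,\mathbb Lr_k\rangle-\sum_j\lambda_j\|u_j-P_Su_j\|^2 .$$
By (1), the first sum lies between $(\lambda_K+\gamma)\epsilon(S)^2$ and $M\epsilon(S)^2$. The second lies between $0$ and $\lambda_K\epsilon(S)^2$. For $\widetilde F$, replace $\mathbb L$ in the first sum by multiplication by $m/b$. ∎

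**Lemma 2.** *The inequality $\delta(S)\le8\epsilon(S)^2+8\epsilon(S^\circ)^2$ holds if $\delta(S)\le1/4$. It also holds, after relabeling $S$, if its right side is less than $1$. No eigengap is needed.*

*Proof.* The sets $T_k=\{P_S1_{S_k^\circ}>1/2\}$ are disjoint, and each is a union of cells of $S$. On $T_k\triangle S_k^\circ$ we have $|1_{S_k^\circ}-P_S1_{S_k^\circ}|\ge1/2$. Therefore
$$\sum_k\frac{\pi(T_k\triangle S_k^\circ)}{\pi(S_k^\circ)}\le2\|P_S-P_{S^\circ}\|_{HS}^2\le8\epsilon(S)^2+8\epsilon(S^\circ)^2 .$$
If $\delta(S)\le1/4$, then $P_S1_{S_k^\circ}\ge3/5$ on $S_k$, so $T_k=S_k$ for all $k$. If the right side is less than $1$, every $T_k$ is nonempty, so the $T_k$ are the cells of $S$ in some order. ∎

At most one labeling of $S$ has $\delta(S)\le1/4$. Thus, when we compare two instances with a common witness below, the same relabeling serves for both.

**Lemma 3.** *If $\delta(S)\le1/2$, then*
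$$F(S)-F(S^\circ)=\int\big(g_{S(x)}(x)-g_{S^\circ(x)}(x)\big)\,d\rho+O(\delta(S)^2).$$
*Here $S^\circ$ may be any partition.*

*Proof.* Fix $k$. Put $d=1_{S_k}-1_{S_k^\circ}$ and $t=\int d\,d\pi/\pi(S_k^\circ)$. Expanding the numerator and denominator of $\phi_k$ gives
$$\phi_k(S)-\phi_k(S^\circ)=\frac{\int g_k\,d\;d\rho-W(d,d)/\pi(S_k^\circ)}{1+t}.$$
We have $|t|\le\delta_k$, $|\int g_k\,d\;d\rho|\le2M\delta_k$ and $|W(d,d)|/\pi(S_k^\circ)\lesssim\delta_k^2$. Sum over $k$. ∎

The next lemma bounds the mass of the points whose labels are in doubt. For $x\in S_i^\circ$, set $\omega(x,i)=0$ and
$$\omega(x,j)=b(x)\big(\pi(S_i^\circ)^{-1}+\pi(S_j^\circ)^{-1}\big)\qquad(j\ne i).$$
Then $\delta(S)=\int\omega(x,S(x))\,d\rho$.

**Lemma 4.** *Let $\epsilon\le c_0\gamma$. Suppose a measurable labeling $S$ satisfies*
$$g_{S(x)}(x)-g_{S^\circ(x)}(x)\le\tfrac{\gamma}{32}\,\omega(x,S(x))\quad\text{for all }x.$$
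*Then $\delta(S)\le33Mq$.*

*Proof.* We may assume that $\rho$ is nonatomic, by passing to $\mathcal X\times[0,1]$. On functions with mean zero on every fiber, the lifted Laplacian multiplies by $m/b$, so Definition 1 is preserved.

Suppose $\delta(S)>\delta_0:=33Mq$. Keep only part of the changes from $S^\circ$ to $S$, to obtain a partition $S'$ with $\delta(S')=\delta_0\le1/4$. Lemmas 1 and 3 give
$$\gamma\,\epsilon(S')^2\le M\epsilon^2+\gamma\delta_0/32+O(\delta_0^2).$$
By Lemma 2 and $\gamma\le M$,
$$\delta_0\le16Mq+\delta_0/4+O(\delta_0^2/\gamma).$$
Since $\delta_0/\gamma\le33Mc_0^2$, the last term is at most $\delta_0/4$. Hence $\delta_0\le32Mq$, a contradiction. ∎

**Lemma 5.** *Let $\epsilon\le c_0\gamma$. Then $\delta(S^+)\lesssim q$ and $\Delta(S^+)\lesssim q^2$. Every partition with $\Delta(S)\le\epsilon^2$ can be relabeled so that $\delta(S)\lesssim q$. Every partition with $\delta(S)\le1/2$ satisfies*
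$$\Delta(S)=\int\big(g_{S(x)}(x)-\min_kg_k(x)\big)\,d\rho+O\big(q^2+\delta(S)^2\big). \tag{4}$$

*Proof.* Lemma 4 applies to $S^+$. In particular, $S^+$ has no cell of mass zero. If $\Delta(S)\le\epsilon^2$, Lemma 1 gives $\epsilon(S)^2\le(M+1)q$, and Lemma 2 gives the relabeling.

Subtracting the expansions of Lemma 3 for $S$ and $S^+$ proves (4) with $F(S)-F(S^+)$ in place of $\Delta(S)$. The integral is nonnegative, so a minimizing sequence of partitions gives $\Delta(S^+)\lesssim q^2$. This in turn proves (4). ∎

When $m\equiv1$, formula (3) simplifies. Write $\nu_k=\rho(\cdot\mid S_k)$, and let a measure in an argument denote averaging. Then
$$g_k^S(x)=W(\nu_k,\nu_k)-2W(x,\nu_k),\qquad F(S)=K-\sum_k\rho(S_k)W(\nu_k,\nu_k). \tag{5}$$

### B.2 A family of hard instances

We construct a set $A$ of mass $\asymp\epsilon^2/\gamma$ that lies close to the first cluster in the embedding, although all ways of dividing it between the first two clusters have exactly the same error. A perturbation $H$ then decides which division is best.

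Let $\gamma\le c_0$ and $\epsilon\le c_0\gamma$. Choose a rational $\sigma>0$ with $200K^2\gamma\le\sigma^2\le400K^2\gamma$. Let $\mathcal X$ be the disjoint union of $A,B_1,\dots,B_K$, with
$$\rho(A)=a=\frac{\epsilon^2}{100K\sigma^2}\asymp q,\qquad \rho(B_k)=w=\frac{1-a}K .$$
Put $S^\circ=(B_1\cup A,B_2,\dots,B_K)$. In $\mathbb R^{K-1}$, take the affinely independent points
$$v_1=\sigma(\mathbf e_1+\mathbf e_2),\qquad v_2=-v_1,\qquad v_3=\mathbf e_1,\qquad v_k=\mathbf e_{k-1}\ \ (k\ge4).$$
Let $\chi$ be a mean-zero function on $B_1$ with $|\chi|\le\epsilon/4$, and define
$$\Psi=(1+\chi)v_1\text{ on }B_1,\qquad \Psi=v_k\text{ on }B_k\ (k\ge2),\qquad \Psi=\sigma(\mathbf e_2-\mathbf e_1)\text{ on }A.$$
A bar denotes subtraction of the mean. With $\eta=1/12$, set
$$W(x,y)=1+\eta\Big(\bar\Psi(x)\cdot\bar\Psi(y)-4\sigma^2\,\bar1_A(x)\bar1_A(y)+H(x,y)\Big). \tag{6}$$
We identify kernels with their integral operators. Let $\Pi_0$ project onto the span of $1$ and the coordinates of $\Psi$. Call a partition *clean* if $B_k\subseteq S_k$ for all $k$ and $A\subseteq S_1\cup S_2$. Call a symmetric kernel $H$ *admissible* if:

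- $|H|\le2$ pointwise, and $H1=0$;
- $H\le\gamma$ as an operator, and $\|H\Pi_0\|\le\gamma\epsilon/K$;
- $|H(x,\nu_k)|\le\gamma$ for all $x$, all $k$ and all clean partitions.

**Lemma 6.** *For admissible $H$, the following hold.*

*(a) $m\equiv1$, $1/2\le W\le3/2$, and $(W,\rho)\in\mathcal P(\epsilon,\gamma)$ with witness $S^\circ$.*

*(b) Let $\Delta(S)\le\epsilon^2$, with $S$ labeled as in Lemma 5. Form a clean partition $S'$ by giving all of $B_k$ the label $k$, and giving $A\setminus(S_1\cup S_2)$ the label $1$. Then $F(S')\le F(S)$.*

*(c) There is a constant $F_0$ such that every clean partition satisfies*
$$F(S)=F_0-\eta\sum_k\frac{H(1_{S_k},1_{S_k})}{\rho(S_k)}.$$

*If the term containing $\bar1_A$ is omitted from (6), then (a) and (b) still hold, and (c) holds up to $O(a^2)$.*

*Proof.* (a) The claims on $m$ and on the range of $W$ are immediate, since $|\bar\Psi|^2\le2$.

For a unit vector $y$, let $R$ be the length of the smallest interval containing all the numbers $y\cdot v_k$. This interval contains $0$ and $\pm\sigma(y_1+y_2)$. Hence $|y_j|\le R$ for $j\ne2$, and $|y_2|\le R/\sigma$. It follows that $R^2\ge\sigma^2/K$ and
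$$\operatorname{Var}(y\cdot\Psi)\ge wR^2/2\ge50\gamma .$$
So the kernel $W_0(x,y)=1+\eta\bar\Psi(x)\cdot\bar\Psi(y)$ has the same $K$-dimensional range as $\Pi_0$, and its nonzero eigenvalues are at least $4\gamma$.

The difference $E=W-W_0$ satisfies $E\le\gamma$ and
$$\|E\Pi_0\|\le\eta(\gamma\epsilon/K+4\sigma^2a)\le\gamma\epsilon/K .$$
By the min–max principle, $W$ has $K$ eigenvalues at least $3\gamma$, and the rest of its spectrum is at most $\gamma$. As $\mathbb L=I-W$, this gives the first condition of Definition 1.

A unit eigenfunction $u$ of $W_0$ with eigenvalue $\mu\ge4\gamma$ satisfies
$$\|(I-\Pi)u\|\le\frac{\|(W-\mu)u\|}{3\gamma}\le\frac{\epsilon}{3K}.$$
Hence $\|(I-\Pi)\Pi_0\|_{HS}\le\epsilon/3$.

The barycentric coordinates of $\Psi$ with respect to $v_1,\dots,v_K$ lie in the range of $\Pi_0$. They equal $(1+\chi/2,-\chi/2,0,\dots)$ on $B_1$ and $(1+\sigma,\sigma,-2\sigma,0,\dots)$ on $A$. Elsewhere they equal the indicators of $S^\circ$. Therefore
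$$\|(I-\Pi_0)P_{S^\circ}\|_{HS}^2\le\frac{6\sigma^2a+\|\chi\|^2/2}{w}\le\frac{\epsilon^2}4 .$$
Combining the two estimates gives $\epsilon(S^\circ)\le\epsilon/3+\epsilon/2\le\epsilon$.

(b) At the clean partition $S'$ we have $\Psi(\nu_k)=v_k+O(a)$. By (5), up to a term independent of $k$, the score $g_k^{S'}(x)/\eta$ is within $3\gamma+O(a)$ of $|\Psi(x)-v_k|^2$.

Let $D=\{x:S(x)\ne S'(x)\}$. For $x\in D$,
$$|\Psi(x)-v_{S(x)}|^2-|\Psi(x)-v_{S'(x)}|^2\ge4\sigma^2 ,$$
so the score of $S(x)$ exceeds that of $S'(x)$ by at least $\gamma$. Lemma 3, centered at $S'$, gives
$$F(S)-F(S')\ge\gamma\rho(D)-O(\rho(D)^2).$$
This is nonnegative, because $D\subseteq\{S\ne S^\circ\}$ and so $\rho(D)\lesssim q\le c_0^2\gamma$.

(c) In the formula (5) for $F$, removing the bars changes only an additive constant. Moreover,
$$\sum_k\rho(S_k)|\Psi(\nu_k)|^2=\int|\Psi|^2d\rho-\int|\Psi(x)-v_{S(x)}|^2d\rho+\sum_k\rho(S_k)|\Psi(\nu_k)-v_k|^2 .$$
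On $A$ we have $|\Psi-v_1|=|\Psi-v_2|=2\sigma$. So the second integral is the same for all clean partitions. The last sum equals $4\sigma^2\sum_k\rho(S_k)\nu_k(A)^2$, which is $O(a^2)$ and is cancelled exactly by the term containing $1_A$. ∎

For a clean partition, write $\omega=1/\rho(S_1)+1/\rho(S_2)$. Its minimum $\omega_0\ge4$ is attained when $A$ is divided evenly, and $\omega=\omega_0+O(a^2)$.

## C Proof of Theorem 1

**(1) Upper bound.** By Lemma 1, $\inf F\ge\Lambda$, and every witness has $\Delta\le M\epsilon^2$.

**(2) Lower bound.** Take disjoint sets $A,B_1,\dots,B_K$ with $\rho(A)=a=\epsilon^2/(2K)$ and $\rho(B_k)=w=(1-a)/K$. Define $p:\mathcal X\to\mathbb R^K$ by
$$p=\mathbf e_k\text{ on }B_k,\qquad p=(0.3,\,0.3,\,0.4,\,0,\dots,0)\text{ on }A .$$
The span of the coordinates of $p$ contains $1$ and the mean-zero unit function $u=(p_1-p_2)/\sqrt{2w}$. The projection onto this span has kernel $\Pi(x,y)=K\,p(x)\cdot p(y)+O(a)$. For $\theta\in\{0,1/2\}$, put
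$$W_\theta(x,y)=1+\frac{\Pi(x,y)-1-\theta\,u(x)u(y)}{4K}.$$

Both kernels are positive semidefinite, take values in $[1/2,3/2]$, and have $m\equiv1$ and eigengap at least $1/(8K)$. Any orthonormal basis of the span that begins with $1$ and ends with $u$ is an ordered eigenbasis for both. The partition $S^\circ$ that joins $A$ to $B_3$ is a witness, since
$$\epsilon(S^\circ)^2\le\frac1w\sum_k\|1_{S_k^\circ}-p_k\|^2=\frac{0.54\,a}{w}\le\epsilon^2 .$$

By (5), for $x\in A$, up to a term independent of $k$ and an error $O(a)$,
$$4g_k(x)=\begin{cases}-0.6-\theta/2,&k=1,2,\\ -0.8,&k=3,\\ 0,&k\ge4.\end{cases}$$
Thus the score of every label exceeds the minimum by at least $1/80-O(a)$ in one of the two instances.

Apply Lemma 5 with eigengap $1/(8K)$. For any partition, either one of its two excess risks exceeds $\epsilon^2$, or their sum is at least $a/80-O(a^2)$. An eigenfunction rule has the same output distribution in both instances, which proves the theorem.

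Repeated eigenvalues play no role here. The inequalities are strict, so the first $K$ eigenvalues may be replaced by nearby distinct ones, in the same order for both kernels. ∎

**Proof of Corollary 1.** Use $W_{1/2}$. GPOD normalizes the rows of the extended eigenfunctions. It then chooses an orthonormal frame that minimizes the mean squared distance from the rows of the new points to their nearest frame vectors. We evaluate the induced nearest-vector partition of $\mathcal X$.

The empirical problem depends only on the empirical masses of the $K+1$ cells, which converge. So, with probability tending to one, the normalized rows are $p/|p|+O(a)$ up to a common orthogonal transformation. The standard frame then has cost $O(a)$. Consequently, the row of each $B_k$ is within $O(\sqrt a)$ of a vector of any optimal frame. That frame is therefore within $O(\sqrt a)$ of the standard one, up to order.

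Since $0.4>0.3$, the output is $S^\circ$. By (4), its excess risk is at least $a/80-O(a^2)$. ∎

## D Proof of Theorem 2

It suffices to treat $\gamma\le c_1$ and $\epsilon\le c_1\gamma$, for a small constant $c_1$. Indeed, if $\epsilon>c_1\gamma$, the upper bound follows from Theorem 1. The lower bound then follows from $\mathcal P(\epsilon,\epsilon/c_1)\subseteq\mathcal P(\epsilon,\gamma)$, provided $c_0\le c_1^2$.

**(1) Upper bound.** We have $F=\widetilde F-N$, where $N(S)=\sum_kW(r_k,r_k)$. We claim that
$$\delta(S)\lesssim q\quad\Longrightarrow\quad|N(S)-N(S^\circ)|\lesssim\epsilon q. \tag{7}$$

Put $d_k=h_k-h_k^\circ$. Then $\|d_k\|_1\lesssim\delta_k$. Since $\langle h_k,h_k^\circ\rangle\ge(1-\delta_k)/\sqrt{1+\delta_k}$, we also have
$$\|d_k\|^2=2|\langle d_k,h_k^\circ\rangle|\le4\delta_k .$$
For $j\ne k$,
$$0\le\langle d_k,h_j^\circ\rangle\lesssim\pi(S_k\cap S_j^\circ)\big(\pi(S_k^\circ)^{-1}+\pi(S_j^\circ)^{-1}\big),$$
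and the right sides sum to $\delta(S)$. Thus $\sum_k\|P_{S^\circ}d_k\|^2\lesssim\delta(S)^2$. As $\|\Pi-P_{S^\circ}\|\le\sqrt2\,\epsilon$,
$$\sum_k\|\Pi d_k\|^2\lesssim\delta(S)^2+\epsilon^2\delta(S)\lesssim q^2 .$$
Now $r_k-r_k^\circ=d_k-\Pi d_k$, so $\sum_k\|r_k-r_k^\circ\|_1^2\lesssim q^2$. Boundedness of $W$ and the Cauchy–Schwarz inequality give
$$|N(S)-N(S^\circ)|\lesssim\sum_k\|r_k-r_k^\circ\|_1\big(\|r_k^\circ\|_1+\|r_k-r_k^\circ\|_1\big)\lesssim q\epsilon+q^2 .$$
This proves (7), since $q\le\epsilon$.

The function $\widetilde F$ is determined by the input of an eigenpair rule. Choose $\widetilde S$ within $\epsilon^3$ of its infimum, and let $S$ be any partition with $\Delta(S)\le\epsilon^3$. By Lemmas 1 and 2, both have $\delta\lesssim q$ after relabeling. Therefore
$$\Delta(\widetilde S)\le2\epsilon^3+N(S)-N(\widetilde S)\lesssim\epsilon^3/\gamma .$$

**(2) Lower bound.** Use the construction of Appendix B.2. Let $\zeta$ equal $\pm1$ on two halves of $B_1$, and let $z$ equal $\pm1$ on two halves of $A$. Both vanish elsewhere. With $t=\epsilon/4$, set
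$$\chi=t\zeta,\qquad f=\zeta-\tfrac t2(1_{B_1}-1_{B_2}),\qquad H^\pm=-(f\pm z)\otimes(f\pm z).$$

Both $f$ and $z$ are orthogonal to the space $\mathcal N$ spanned by $1$, $1_A$ and the coordinates of $\Psi$. The only nontrivial check is
$$\int f\,\Psi\,d\rho=\big(wt-\tfrac{wt}2-\tfrac{wt}2\big)v_1=0 .$$
Also $|H^\pm(x,\nu_k)|\lesssim\epsilon+a$ for clean partitions. Hence $H^\pm$ are admissible.

The two operators (6) preserve $\mathcal N$ and coincide on it. On $\mathcal N^\perp$ they equal $\eta H^\pm\le0$. So the two Laplacians have identical eigenpairs below $1$.

For a clean partition, put $Z=\int_{S_1}z\,d\rho$. Lemma 6(c) gives
$$F^\pm(S)=F_0+\eta\,\omega\,(tw/2\mp Z)^2 .$$
Thus $F^+(S)+F^-(S)\ge2F_0+2\eta\omega_0(tw/2)^2$. On the other hand, dividing $A$ according to the sign of $\pm z$ shows that
$$\inf F^\pm\le F_0+\eta\omega_0(tw/2-a/2)^2 .$$
Subtracting,
$$\Delta^+(S)+\Delta^-(S)\ge\eta\omega_0\,a\,(tw-a/2)\gtrsim\epsilon^3/\gamma .$$
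By Lemma 6(b), this bound extends to every partition whose two excess risks are at most $\epsilon^2$. For all other outputs it is immediate. An eigenpair rule cannot distinguish the two instances, which proves the theorem. ∎

**Positive semidefinite kernels.** Omit the term containing $\bar1_A$ from (6), and take $H^\pm=\gamma(f\pm z)\otimes(f\pm z)$. These kernels are admissible, and the first $K$ eigenpairs still coincide. Clean partitions now satisfy
$$F^\pm(S)=F_0-\eta\gamma\omega_0\big((tw/2)^2\mp twZ\big)+O(a^2).$$
The same comparison gives $\Delta^++\Delta^-\ge\eta\gamma\omega_0twa-O(a^2)$. This is of order $\epsilon^3$ as $\epsilon\to0$ with $\gamma$ fixed.

## E Proof of Theorem 3

Part (a) is contained in Lemma 5.

For (b), we reduce from computing the maximum cut of a simple unweighted graph, which is NP-hard [Garey et al., 1976]. Let the graph have $N$ vertices, $e$ edges and adjacency matrix $\mathbf G$. Fix an integer $L>3+4/\kappa$.

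In Appendix B.2, let each $B_k$ have $N^L$ points, let $A=\{1,\dots,N\}\times\{\pm1\}$, and let $\chi=0$. The measure is uniform on $n=KN^L+2N$ points. Thus $a=2N/n\le N^{1-L}$, and we define $\epsilon^2=100K\sigma^2a$. For large $N$ we have $\epsilon\le c_0\gamma$. Put
$$H\big((i,s),(j,s')\big)=-ss'\,\mathbf G_{ij}$$
on $A\times A$, and $H=0$ elsewhere. Then $H\Pi_0=0$, $\|H\|\le a$ and $|H(x,\nu_k)|\le a/w$. So $H$ is admissible, and the instance has rational weights and polynomial size.

For a clean partition, let $y_i=1_{S_1}(i,1)-1_{S_1}(i,-1)$. Every $y\in\{-1,0,1\}^N$ occurs. Lemma 6(c) gives
$$F(S)=F(S^\circ)+\eta\,\omega\,n^{-2}\,y^T\mathbf Gy,\qquad\omega=2K(1+O(a)).$$
The form $y^T\mathbf Gy$ is affine in each coordinate. Its minimum is therefore attained on $\{\pm1\}^N$, and it equals $2e-4\operatorname{MaxCut}$. By Lemma 6(b), some optimal partition is clean.

Consequently, any partition $S$ with $\Delta(S)\le C_1\epsilon^{4+\kappa}$ satisfies
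$$\frac{n^2}{2K\eta}\big(F(S)-F(S^\circ)\big)=2e-4\operatorname{MaxCut}+O\big(N^2a+N^2a^{\kappa/2}\big).$$
The left side is computable in polynomial time, and the error tends to zero by the choice of $L$. Rounding recovers the maximum cut for all large $N$. ∎

## F Proof of Theorem 4

A subscript $n$ denotes a quantity computed from $\rho_n$. We have $K\le1/\beta$, so $\Delta\lesssim1$. Put $s=c_1\gamma^4$, with $c_1$ a small constant. We may assume that $ns^2$ exceeds a large constant, since otherwise the last term of the bound is $\gtrsim1$.

**(1) Concentration.** The eigenvalue equation reads $(m-\lambda_jb)u_j=\int W(\cdot,y)u_j(y)\,d\rho(y)$. After discarding a null set, it gives $|u_j|\lesssim1/\gamma$. Define
$$D=m-(\lambda_K+\tfrac34\gamma)\,b\ \gtrsim\ \gamma,\qquad Q(x,y)=\frac{W(x,y)}{\sqrt{D(x)D(y)}}\ \lesssim\ \frac1\gamma .$$
Let $Q^{(r)}$ be the kernel of the $r$-th power of $Q$ on $L^2(\rho)$. Put
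$$\xi(x)=\sum_k\Big|\int_{S_k^\circ}W(x,\cdot)\,d(\rho_n-\rho)\Big| .$$
Let $\xi_0$ be the sum, over $k$, of the absolute sampling errors in $W(1_{S_k^\circ},1-1_{S_k^\circ})$ and $\pi(S_k^\circ)$. Both $\xi(x)$ and $\xi_0$ have mean $O(n^{-1/2})$ and bounded differences $O(1/n)$.

Let $\mathcal B=\{x:\xi(x)>s\}$. Let $\Omega$ be the event that:

- $\xi_0\le s$, $\rho(\mathcal B)\le s$, and $\xi(x_i)\le s$ for all $i$;
- $|\int f\,d(\rho_n-\rho)|\le s\sup|f|$ for each of the functions $(1_{S_k^\circ}-\Pi1_{S_k^\circ})^2$, $W(x_i,\cdot)u_j$ and $Q(x_i,\cdot)Q^{(r)}(\cdot,x_l)$, with $r=1,2$.

Apply the inequalities of McDiarmid and Hoeffding, conditioning on the at most two sample points involved, and apply Markov's inequality to $\rho(\mathcal B)$. This gives
$$\mathbb E\rho(\mathcal B)+\Pr(\Omega^c)\lesssim n^2e^{-c_0n\gamma^8}. \tag{8}$$

**(2) The empirical eigengap.** We claim that, on $\Omega$, $\mathbb L_n$ has at most $K$ eigenvalues in $[0,\lambda_K+\gamma/2]$. At the sample points,
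$$m_n-(\lambda_K+\gamma/2)b_n\ge(1+c_2\gamma)D,$$
with $c_2>0$ independent of small $c_1$. If the claim fails, the min–max principle shows that the operator $Q_n$ on $L^2(\rho_n)$ has $K+1$ eigenvalues at least $1+c_2\gamma$.

By the population eigengap, $\langle\varphi,Q\varphi\rangle_\rho\le\|\varphi\|_\rho^2$ on a subspace of codimension $K$. Choose a unit vector $v$ in the span of those $K+1$ eigenvectors such that $\varphi=\int Q(\cdot,y)v(y)\,d\rho_n(y)$ lies in this subspace.

On $\Omega$, the kernels $Q^{(2)}$ and $Q^{(3)}$ differ from their empirical versions by $O(s\gamma^{-3})$ at all pairs of sample points. Hence
$$0\ge\langle\varphi,Q\varphi\rangle_\rho-\|\varphi\|_\rho^2\ge\langle v,(Q_n^3-Q_n^2)v\rangle_{\rho_n}-O(s\gamma^{-3})\ge c_2\gamma-O(c_1\gamma).$$
This is impossible for small $c_1$.

**(3) The initial partition.** By step (2), on $\Omega$ we have $\|(I-\Pi_n)u_j\|_n\le2\gamma^{-1}\|(\mathbb L_n-\lambda_j)u_j\|_n$. Therefore
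$$\epsilon_n(S^\circ)^2\lesssim\sum_k\int(1_{S_k^\circ}-\Pi1_{S_k^\circ})^2d\rho_n+\gamma^{-2}\sum_j\|(\mathbb L_n-\lambda_j)u_j\|_n^2 .$$
The first sum has mean $O(\epsilon^2)$, and it is $O(\epsilon^2+s/\gamma^2)$ on $\Omega$. For the second, we use
$$b_n(\mathbb L_n-\lambda_j)u_j=\big((m_n-m)-\lambda_j(b_n-b)\big)u_j-\int W(\cdot,y)u_j(y)\,d(\rho_n-\rho)(y).$$
At each sample point this has mean square $O(1/n)$, because $\|u_j\|=1$. On $\Omega$ it is $O(s/\gamma)$.

Lemma 2, applied to $\rho_n$, lets us relabel $\widehat S$ so that $\hat\delta:=\rho_n\{\widehat S\ne S^\circ\}\lesssim\epsilon_n(S^\circ)^2$. Consequently,
$$\hat\delta\lesssim(c_0^2+c_1)\gamma^2\ \text{ on }\Omega,\qquad \mathbb E[\hat\delta\,1_\Omega]\lesssim\epsilon^2+\frac1{n\gamma^2}\lesssim\epsilon^2+\frac1{\sqrt n}. \tag{9}$$

**(4) The extension.** On $\Omega$, the denominators in (3) are bounded below, so
$$\mathcal E(x):=\max_k|\hat g_k(x)-g_k(x)|\lesssim\hat\delta+\xi_0+\xi(x).$$
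Let $\mathcal A$ be the deterministic set of points $x$ at which some $j\ne S^\circ(x)$ satisfies
$$g_j(x)-g_{S^\circ(x)}(x)\le\frac{c\gamma}{16C}.$$
Since $\omega(x,j)\ge2c/C$ for $j\ne S^\circ(x)$, Lemma 4 gives $\rho(\mathcal A)\lesssim q$.

On $\Omega$, (9) gives $\mathcal E(x)<c\gamma/(32C)$ outside $\mathcal B$. So $S^{\rm out}=S^\circ=S^+$ outside $\mathcal A\cup\mathcal B$. In particular, $\delta(S^{\rm out})\lesssim q+\rho(\mathcal B)$, which is small enough for (4) to apply.

The integrand in (4) is at most $2\mathcal E$ on $\mathcal A$, is $O(1)$ on $\mathcal B$, and vanishes elsewhere. Thus, on $\Omega$,
$$\Delta(S^{\rm out})\lesssim\int_{\mathcal A}\mathcal E\,d\rho+\rho(\mathcal B)+q^2 .$$
Take expectations and use (8) and (9). The first term contributes $O\big(q(\epsilon^2+n^{-1/2})\big)$, and $q\epsilon^2\lesssim q^2$. ∎

## G Proof of Theorem 5

Use Appendix B.2 with $\chi=0$. Let $z$ equal $\pm1$ on two halves of $A$. Let $\zeta$ equal $\pm1$ on two halves of each of $B_1$ and $B_2$. Both vanish elsewhere. With $\tau=1/(2K\sqrt n)$ and $\theta=a/\gamma$, put
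$$d\rho^\pm=\big(1\pm\tau\zeta\,(1_{B_1}-1_{B_2})\big)\,d\rho,\qquad H=z\otimes\zeta+\zeta\otimes z-\theta\,\zeta\otimes\zeta .$$
The sets $A$ and $B_k$ have the same masses under both measures, so (6) defines a single kernel $W$.

**(1) Admissibility.** Under either measure, $z$ and $\zeta$ have mean zero, so $H1=0$. Also $|H|\le1$. Completing the square gives
$$H(f,f)\le\langle z,f\rangle^2/\theta\le\gamma\|f\|^2 .$$
The conditional means of $\zeta$ on $B_1$ and $B_2$ are $\pm\tau$ and $\mp\tau$. Hence $\|\Pi_0\zeta\|\le\tau$, while $\Pi_0z=0$. Since $n\ge\gamma^{-4}$,
$$\|H\Pi_0\|\le\tau(\sqrt a+\theta)\le2\tau\epsilon/\gamma\le\gamma\epsilon/K .$$
Finally, $|H(x,\nu_k)|\le\tau+a/w\le\gamma$ for clean partitions. So Lemma 6 applies under both measures.

**(2) Separation.** For a clean partition with $Z=\int_{S_1}z\,d\rho$, Lemma 6(c) gives
$$F^\pm(S)=F_0+\eta\,\omega\,\big(\theta\tau^2w^2\mp2\tau wZ\big).$$
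The sum of the two errors is at least $2F_0+2\eta\omega_0\theta\tau^2w^2$. Dividing $A$ by the sign of $\pm z$ shows that
$$\inf F^\pm\le F_0+\eta\omega_0(\theta\tau^2w^2-\tau wa).$$
Therefore
$$\Delta^+(S)+\Delta^-(S)\ge2\eta\omega_0\tau wa\gtrsim\frac{\epsilon^2}{\gamma\sqrt n}. \tag{10}$$
As in Appendix D, Lemma 6(b) extends this bound to all outputs, because $\gamma\sqrt n\ge1$.

**(3) Indistinguishability.** We have
$$\mathrm{KL}(\rho^+\|\rho^-)\le\tau\log\frac{1+\tau}{1-\tau}\le3\tau^2 .$$
The two laws of the sample thus have divergence at most $1/12$. By Pinsker's inequality, their total variation distance is less than $1/2$. Integrating (10) against the minimum of the two laws gives
$$\mathbb E_{\rho^+}\Delta^++\mathbb E_{\rho^-}\Delta^-\gtrsim\frac{\epsilon^2}{\gamma\sqrt n}$$
for every learner. ∎
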